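# Nested Is Worst: Performance Imbalance in System-Heterogeneous FL via a Spectral Rearrangement Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In system-heterogeneous federated learning, each client trains a submodel that fits its resources. Many extraction rules, including the layer-adaptive rule of FedLASE, produce nested submodels. The FedLASE study also reports that large submodels often perform worse than small ones. We ask how unbalanced a given system can be, and which masks make it so. We answer both questions for Gaussian least squares with fixed masks. Our main result is an exact rearrangement inequality: among all masks of given sizes, nested masks maximize the expectation of every convex spectral function of the Hessian. When pruning noise is held equal, they therefore give the full model the largest possible error. Up to $O(1/d)$ in dimension $d$, they also give the largest possible gap between the full model and every smaller level. We compute the nested risk at each level exactly and obtain a necessary and sufficient condition for a larger submodel to be worse. Finally, we give a system with $p$ levels on which every nested rule has error $\Omega(2^p)$, even with perfect importance scores, while cyclic masks have error $O(p\log p)$.

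## 1 Introduction

Submodel extraction lets clients with different resources train one global model. The server gives each client a mask and averages each parameter over the clients that hold it. Existing rules fall into three groups. Static rules such as HeteroFL [2] and FjORD [3] use a fixed ordering of the parameters. Rolling rules such as FedRolex [4] move a window through the model. Importance-aware rules such as FIARSE [5] and FedLASE [1] keep the largest parameters, either globally or within each layer.

Static and magnitude-based rules share a structural feature: each smaller submodel is contained in every larger one. In FedLASE this holds because each layer's extraction ratio increases with the client's budget, and all clients use the same ranking within a layer.

The experiments in [1] show that when resource-rich clients are scarce, large submodels often do worse than small ones. The explanation offered there is that they receive fewer updates. The available theory cannot assess this, because the convergence bounds in [1, 5, 6] control a gradient norm of the global model and do not compare resource levels. This leads to our question.

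*For a given heterogeneous system, how much worse can the full model be than its submodels once training has converged, and which masks make it worst?*

Our contributions are as follows.

- We prove that nested masks are the worst case for all convex spectral criteria at once, in every dimension and for every system (Theorem 1).
- We compute the risk of every nested submodel. Errors compound multiplicatively across levels, so large submodels can be worse even with IID data and unlimited updates (Theorem 2).
- We prove that nested masks maximize the gap to every level, up to $O(1/d)$ (Theorem 3).
- We show that the cost of nesting can be exponential in the number of levels, whatever importance scores or layer ratios are used (Theorem 4).

Section 2 gives the model and Section 3 the rearrangement inequality. Section 4 analyzes balance, Section 5 works out an example, and Section 6 concludes. Related work and the proofs of the theorems are in the appendices.

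## 2 Preliminaries

We identify a subset of $[d]=\{1,\dots,d\}$ with its coordinate projection. The following definition adapts that of [1], with levels in increasing order.

**Definition 1: (Heterogeneous System)** A system has submodel sizes $0=k_0<k_1<\dots<k_p=d$ and $N$ clients. Client $n$ has a level $i(n)\in[p]$, holds $q_n\ge1$ samples, and receives a mask $M^n\subseteq[d]$ of size $k_{i(n)}$. The masks are *nested* if any two are comparable under inclusion. Let $m_i$ be the total number of samples at level $i$, and put

$$b_i=k_i-k_{i-1},\qquad h_i=\sum_{l\ge i}m_l-(d-k_{i-1}),\qquad h_{p+1}=0.$$

After relabeling coordinates, nested masks are $M^n=[k_{i(n)}]$. The *surplus* $h_i$ is then the number of samples at level $i$ or above, minus the number of parameters that only those samples train. Note that $h_i+b_i=h_{i+1}+m_i$.

**Assumption 1: (Gaussian Data and Fixed Masks)** All samples are independent, with $y=x^\top\theta^\circ+\xi$, where $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. The masks are fixed. They may depend on $\theta^\circ$, but not on the training samples.

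Given weights $1/s_1,\dots,1/s_p>0$, the trained model is

$$\hat\theta=\arg\min_\theta F(\theta),\qquad F(\theta)=\frac12\sum_n s_{i(n)}^{-1}\|y_n-X_nM^n\theta\|^2,$$

where $(X_n,y_n)$ are the data of client $n$. *Equal weights* means $s_i=1$ for all $i$. The Hessian is

$$H=\sum_n s_{i(n)}^{-1}M^nX_n^\top X_nM^n.$$

We write $H_*$ for the Hessian with masks $[k_{i(n)}]$. With one full-batch local step, overlapping averaging is the iteration $\theta\leftarrow\theta-\eta(\sum_nM^n)^{-1}\nabla F(\theta)$. If $H$ is invertible, it converges to $\hat\theta$ for small $\eta$.

Put $e=\hat\theta-\theta^\circ$. The excess prediction risk of the submodel on $S$ is

$$\mathcal R(S)=\mathbb E\|S\hat\theta-\theta^\circ\|^2=\mathbb E\|Se\|^2+\|(I-S)\theta^\circ\|^2. \tag{1}$$

The full model has risk $V=\mathcal R([d])$. We set $V=\infty$ if $H$ is singular.

The residuals $y_n-X_nM^n\theta^\circ$ are independent of all masked features. Their entries are independent, with variance

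$$\sigma_n^2=\sigma^2+\|(I-M^n)\theta^\circ\|^2.$$

The second term is the model reduction noise of [1, 6], evaluated at $\theta^\circ$. Given the masked features, $e$ is centered with covariance

$$\Sigma=H^{-1}\Big(\sum_n\sigma_n^2s_{i(n)}^{-2}M^nX_n^\top X_nM^n\Big)H^{-1}.$$

Consequently,

$$\Big(\min_n\frac{\sigma_n^2}{s_{i(n)}}\Big)H^{-1}\preceq\Sigma\preceq\Big(\max_n\frac{\sigma_n^2}{s_{i(n)}}\Big)H^{-1}. \tag{2}$$

Masks thus affect the error through the noise and through the Hessian. Importance scores address the noise. We determine what nesting does to the Hessian.

## 3 A Rearrangement Inequality for Submodel Extraction

**Definition 2: (Spectral Criterion)** A spectral criterion is a proper, lower semicontinuous, convex function $\Phi$ from symmetric $d\times d$ matrices to $(-\infty,\infty]$ such that $\Phi(OBO^\top)=\Phi(B)$ for all orthogonal $O$.

Examples are $\lambda_{\max}(B)$, $-\lambda_{\min}(B)$ and $\operatorname{tr}f(B)$ for convex $f$. Others are $\operatorname{tr}B^{-1}$, $-\log\det B$ and $\|B^{-1}\|^r$ for $r>0$, each set to $\infty$ outside the positive definite cone.

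**Theorem 1:** Let $G_1,\dots,G_N$ be independent random matrices, with $G_n$ of size $d_n\times q_n$ and $d_n\le d$. Suppose that $\mathbb E\|G_n\|_F^2<\infty$ and that $OG_n$ has the same law as $G_n$ for every orthogonal $O$. Let $U_n$ be any $d\times d_n$ matrices with orthonormal columns, and let $J_n$ consist of the first $d_n$ columns of $I_d$. Then every spectral criterion satisfies

$$\mathbb E\,\Phi\Big(\sum_nU_nG_nG_n^\top U_n^\top\Big)\le\mathbb E\,\Phi\Big(\sum_nJ_nG_nG_n^\top J_n^\top\Big).$$

In particular, for every system, all weights and all masks,

$$\mathbb E\,\Phi(H)\le\mathbb E\,\Phi(H_*).$$

For $\Phi(B)=\operatorname{tr}B^{-1}$, if the right side is finite, equality holds if and only if the masks are nested.

**Remark 1:** In expectation, nested masks give the worst smoothness constant, the worst strong convexity constant and the largest inverse trace. The theorem also covers submodels defined by arbitrary subspaces.

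We call an instance *matched* if all $|\theta_j^\circ|$ are equal and $s_i=\sigma^2+(1-k_i/d)\|\theta^\circ\|^2$. All masks of the same size then have the same noise, and $\Sigma=H^{-1}$. Theorem 1 and Eq. (2) immediately give the following.

**Corollary 1:**

1. If $\sigma_n^2\le s_{i(n)}$ for all $n$, then $V\le\mathbb E\operatorname{tr}H_*^{-1}$.
2. On a matched instance, nested masks attain this bound. If it is finite, no other masks do.
3. With equal weights and any $\theta^\circ$, the risk $V$ of any masks and the risk $V_{\rm nested}$ of any nested masks satisfy
$$V\le(1+\|\theta^\circ\|^2/\sigma^2)\,V_{\rm nested}.$$

By part 3, even the best nested rule is within a factor of one plus the signal-to-noise ratio of the worst rule of all.

## 4 Theoretical Analysis of Performance Balance

### 4.1 The Exact Risk at Each Level

**Theorem 2:** Take equal weights and the masks $[k_{i(n)}]$. If some $h_i\le1$, then $V=\infty$. Otherwise define, for $i=p,\dots,1$,

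$$\tau_i=\frac{h_{i+1}\tau_{i+1}+m_i\big(\sigma^2+\sum_{j>k_i}(\theta^\circ_j)^2\big)}{h_{i+1}+m_i},\qquad\tau_{p+1}=0.$$

The estimation errors $V_i=\sum_{j\le k_i}\mathbb Ee_j^2$ satisfy

$$V_0=0,\qquad V_i=V_{i-1}+\frac{b_i}{h_i-1}(\tau_i+V_{i-1}). \tag{3}$$

Moreover,

$$\sum_{j\le k_i}\mathbb E(H_*^{-1})_{jj}=\prod_{l\le i}\Big(1+\frac{b_l}{h_l-1}\Big)-1. \tag{4}$$

By Theorem 1, Eq. (4) with $i=p$ is the exact maximum of $\mathbb E\operatorname{tr}H^{-1}$ over all masks under equal weights.

**Remark 2:** By Eqs. (1) and (3), level $i$ has larger risk than level $i-1$ if and only if

$$\sum_{k_{i-1}<j\le k_i}(\theta_j^\circ)^2<\frac{b_i}{h_i-1}(\tau_i+V_{i-1}).$$

The estimation error of the smaller submodel acts as extra label noise for the next block of parameters. A small surplus amplifies it. The ranking and the layer ratios enter Eq. (3) only through the noise levels $\tau_i$. They have no effect on the amplification factors $b_i/(h_i-1)$.

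### 4.2 The Largest Possible Gap

The gap between the full model and a submodel is not a function of the spectrum, so it needs a further argument. Define

$$\Gamma_i=\max_{|S|=k_i}\sum_{j\notin S}\mathbb E(H^{-1})_{jj},\qquad\Gamma_i^*=\sum_{j>k_i}\mathbb E(H_*^{-1})_{jj}.$$

For $\gamma\in(0,1)$, call a weighted system *$\gamma$-regular* if $b_i,h_i\ge\gamma d$ and $\gamma\le s_i\le1/\gamma$ for all $i\in[p]$, and $\sum_im_i\le d/\gamma$. This places no restriction on the masks.

**Theorem 3:** There are $C$ and $d_0$, depending only on $\gamma$, such that for every $\gamma$-regular system with $d\ge d_0$, all masks and every level $i$,

$$\Gamma_i\le\Gamma_i^*+C/d.$$

On a matched instance, with $\mathcal R_*$ denoting the risk under the masks $[k_{i(n)}]$, it follows that

$$\max_{|S|=k_i}\big\{\mathcal R([d])-\mathcal R(S)\big\}\le\mathcal R_*([d])-\mathcal R_*([k_i])+C/d.$$

**Remark 3:** The error term is of lower order than $\Gamma_i^*$. Indeed, $\mathbb E(H_*^{-1})_{jj}\ge1/\mathbb E(H_*)_{jj}\ge\gamma^2/d$, so $\Gamma_i^*\ge\gamma^3$ for $i<p$.

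### 4.3 An Exponential Separation

Fix $p\ge2$, let $b$ be a multiple of $p$, and set $d=pb$ and $k_i=ib$. Take $p$ clients at each level $i<p$ and $2p$ clients at level $p$. Every client has $b/p$ samples, and weights are equal.

To define *cyclic masks*, arrange the coordinates in a cycle of $p$ blocks of size $b$. The $p$ clients at level $i<p$ receive the $p$ windows of $i$ consecutive blocks. This is a static version of the rolling idea of [4].

**Theorem 4:** For all $b\ge b_0(p)$, all $\theta^\circ$ and every choice of nested masks,

$$V_{\rm nested}\ge\sigma^2(2^p-1),\qquad V_{\rm cyclic}\le(\sigma^2+\|\theta^\circ\|^2)\,p(\ln p+2).$$

At a fixed signal-to-noise ratio, masks that ignore importance thus beat every nested rule by an exponential factor, even if that rule knows $\theta^\circ$.

## 5 A Worked Example

Consider the main system of [1], with $60,25,10,5$ clients at levels $1/64,1/16,1/4,1$. Suppose that $64$ divides $d$, every client has $q$ samples, and weights are equal.

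**Sample requirement.** The top surplus is $h_4=5q-3d/4$. By Theorem 2, every nested rule has $V=\infty$ when $q\le0.15d$.

Instead, give the 60 smallest clients disjoint blocks, and give the remaining $d/16$ coordinates to the next 25 clients. Then $H$ dominates a block-diagonal matrix of Wishart blocks, and $V<\infty$ once $q\ge d/64+2$. For large $d$, nesting needs 9.6 times as much data to reach finite risk.

**Imbalance.** Table 1 takes $q=d/5$ and $d\to\infty$. Its first row evaluates Eq. (4). Its second row sums, over $j\le k_i$, the reciprocal of the number of samples that train coordinate $j$. This count of how often parameters are trained captures less than a quarter of the full model's error.

Table 1: Estimation error on the first $k_i$ coordinates, per unit of residual noise.

| | Level 1/64 | Level 1/16 | Level 1/4 | Level 1 |
|---|---|---|---|---|
| Nested masks | 0.0008 | 0.0075 | 0.099 | 3.40 |
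| Prediction from coverage alone | 0.0008 | 0.0066 | 0.069 | 0.82 |
| All clients train the full model | 0.0008 | 0.0033 | 0.013 | 0.053 |

## 6 Conclusion

Importance-aware extraction reduces pruning noise, but a shared ranking also makes the submodels nested. In Gaussian least squares, nesting gives the worst possible Hessian under every convex spectral criterion. At matched noise it also gives, up to $O(1/d)$, the largest possible gap between resource levels. The resulting loss can be exponential in the number of levels, and layer-wise ratios cannot remove it. The overlap between masks should therefore be designed together with their importance.

## A Related Work

### A.1 Submodel Extraction

The observation that uneven coverage hurts training motivates FedRolex [4], and the bounds of [6] depend on the minimum coverage. FIARSE [5], FedLASE [1] and FedFIbOS [7] bound stationarity in terms of a masking error, and [7] selects masks through a surrogate for that error. These upper bounds do not identify the statistically worst masks or the risk at each level.

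### A.2 Random Matrices with a Variance Profile

Deterministic equivalents [8] describe the resolvent for a given variance profile, and [9] uses them to compute asymptotic regression risks. Lemma 3 below is a quantitative, unregularized form of their fixed-point equation, proved by the standard leave-one-out method. The new ingredient is the bound on the inverse that Theorem 1 supplies uniformly over masks.

With equal weights, $H_*$ has a Riesz distribution. Its triangular decomposition and inverse moments are known [13, 14], and Eq. (4) is an instance of that theory. Eq. (3) adds the level-dependent noise caused by pruning.

### A.3 Extremal Patterns

The closest extremal theorem we know is that of Brailovskaya and van Handel [10]. Given bounds on the row and column variance sums, they show that block-diagonal patterns maximize the positive integer moments of the Gram matrix. They allow general variances, whereas we treat masks and prescribe the size of each row. In that setting, Theorem 1 covers every convex spectral function. This includes the inverse moments that govern estimation, which a comparison of positive moments does not control.

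Nested patterns are also extremal in two deterministic problems: they minimize the number of systems of distinct representatives [11], and they maximize the largest eigenvalue of a bipartite graph [12]. Our proof uses standard tools of majorization [15], including the exchange of $ZZ^\top$ for $Z^\top Z$. To our knowledge, Theorems 1, 3 and 4 are new.

## B Proofs

### B.1 Proof of Theorem 1

It suffices to treat finite Lipschitz $\Phi$. Indeed, for large $L$, the function $\inf_{B'}\{\Phi(B')+L\|B-B'\|_F\}$ is a finite Lipschitz spectral criterion. It increases to $\Phi(B)$ as $L\to\infty$, so monotone convergence gives the general case.

We first show that the worst subspace for one new client is the leading eigenspace of the current matrix.

**Lemma 1:** Let $B=\operatorname{diag}(\beta_1,\dots,\beta_d)$ with $\beta_1\ge\dots\ge\beta_d$. Let $G$ be a $k\times q$ random matrix as in Theorem 1. Let $U$ be $d\times k$ with orthonormal columns, and let $J$ consist of the first $k$ columns of $I_d$. Every Lipschitz spectral criterion satisfies

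$$\mathbb E\,\Phi(B+UGG^\top U^\top)\le\mathbb E\,\Phi(B+JGG^\top J^\top).$$

*Proof.* We use induction on $d\ge k$. If $d=k$, then $U$ is orthogonal and equality holds.

Let $d>k$. Replacing $\Phi$ by $\Phi(\cdot+\beta_dI)$, we may assume $B=\operatorname{diag}(D,0)$ with $D\succeq0$. Let $T$ consist of the first $d-1$ rows of $U$. Its vector of singular values lies in $[0,1]^k$, so it is a convex combination of sign vectors. Substituting into the singular value decomposition gives a convex combination

$$T=\sum_l\alpha_lT_l,$$

where each $T_l$ is a deterministic $(d-1)\times k$ matrix with orthonormal columns.

Put $Y=\binom{D^{1/2}}{0}$ and $U_l=\binom{T_l}{0}$, and let $Z=[Y,\ UG]$ and $Z_l=[Y,\ U_lG]$. Since $U^\top U=U_l^\top U_l=I$,

$$Z^\top Z=\begin{pmatrix}D&D^{1/2}TG\\G^\top T^\top D^{1/2}&G^\top G\end{pmatrix}=\sum_l\alpha_lZ_l^\top Z_l.$$

Write $\lambda(\cdot)$ for the eigenvalues in decreasing order. The sum of the $r$ largest eigenvalues is a convex function of a symmetric matrix. Also, $Z^\top Z$ and $ZZ^\top$ have the same nonzero eigenvalues, and likewise for each $Z_l$. The traces all agree. Hence $\lambda(ZZ^\top)$ is majorized by $\sum_l\alpha_l\lambda(Z_lZ_l^\top)$, that is, it lies in the convex hull of the permutations of that vector.

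The function $x\mapsto\Phi(\operatorname{diag}x)$ is convex and symmetric. Therefore

$$\Phi(B+UGG^\top U^\top)=\Phi(ZZ^\top)\le\sum_l\alpha_l\,\Phi\big(\operatorname{diag}(D+T_lGG^\top T_l^\top,\,0)\big).$$

Take expectations and apply the induction hypothesis to each term, using the criterion $\Phi(\operatorname{diag}(\cdot,0))$. ∎

**The inequality.** Order the clients so that $d_1\le\dots\le d_N$. Write $W_n=G_nG_n^\top$ and $\Lambda(B)=\operatorname{diag}\lambda(B)$, and define

$$\Psi_n(B)=\mathbb E\,\Phi\Big(\Lambda(B)+\sum_{j\ge n}J_jW_jJ_j^\top\Big),\qquad\Psi_{N+1}=\Phi.$$

We show by downward induction that, for every symmetric $B$,

$$\Psi_n(B)=\max_{U_n,\dots,U_N}\mathbb E\,\Phi\Big(B+\sum_{j\ge n}U_jW_jU_j^\top\Big). \tag{5}$$

The case $n=N+1$ is immediate. If $B=O\Lambda(B)O^\top$, the choice $U_j=OJ_j$ attains $\Psi_n(B)$. It remains to show that no choice exceeds it.

By Eq. (5) for $n+1$, the function $\Psi_{n+1}$ is a maximum of convex functions with a common Lipschitz constant. By definition it depends only on eigenvalues. So it is a Lipschitz spectral criterion. Conditioning on $G_n$, diagonalizing $B$ and applying Lemma 1 gives

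$$\mathbb E\,\Phi\Big(B+\sum_{j\ge n}U_jW_jU_j^\top\Big)\le\mathbb E\,\Psi_{n+1}(B+U_nW_nU_n^\top)\le\mathbb E\,\Psi_{n+1}(B'),$$

where $B'=\Lambda(B)+J_nW_nJ_n^\top$.

The matrix $B'$ is block diagonal. Since $W_n\succeq0$, every eigenvalue of its leading $d_n\times d_n$ block is at least $\lambda_{d_n}(B)$. The other block is diagonal and sorted, with entries at most $\lambda_{d_n}(B)$. Hence $B'=O'\Lambda(B')O'^\top$ for an orthogonal $O'$ that acts only on the first $d_n$ coordinates.

For $j>n$ we have $d_j\ge d_n$, so $O'J_j=J_jO_j$ for an orthogonal $O_j$. Given $G_n$, the family $(O'J_jG_j)_{j>n}$ therefore has the law of $(J_jG_j)_{j>n}$. It follows that

$$\Psi_{n+1}(B')=\mathbb E\Big[\Phi\Big(B'+\sum_{j>n}J_jW_jJ_j^\top\Big)\,\Big|\,G_n\Big].$$

Its expectation is $\Psi_n(B)$, which proves Eq. (5). Taking $n=1$ and $B=0$ gives the inequality. For masks, let $U_n$ be the coordinate embedding of $M^n$ and take $G_n=s_{i(n)}^{-1/2}U_n^\top X_n^\top$.

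**The equality case.** Nested masks give equality by relabeling. For arbitrary masks, put

$$g(t)=\mathbb E\operatorname{tr}(tI-H_*)_+-\mathbb E\operatorname{tr}(tI-H)_+\ge0.$$

For $x\ge0$ we have $x^2=2\int_0^\infty(x-t)_+dt$ and $x^{-1}=2\int_0^\infty t^{-3}(t-x)_+dt$. Together with $\mathbb E\operatorname{tr}H=\mathbb E\operatorname{tr}H_*$, these give

$$\mathbb E\operatorname{tr}H_*^2-\mathbb E\operatorname{tr}H^2=2\int_0^\infty g(t)\,dt,\qquad\mathbb E\operatorname{tr}H_*^{-1}-\mathbb E\operatorname{tr}H^{-1}=2\int_0^\infty\frac{g(t)}{t^3}\,dt.$$

By independence of the clients, the first difference equals

$$\sum_{n\ne n'}\frac{q_nq_{n'}}{s_{i(n)}s_{i(n')}}\Big(\min\{|M^n|,|M^{n'}|\}-|M^n\cap M^{n'}|\Big).$$

If the masks are not nested, this is positive, and so the second difference is positive too. ∎

### B.2 Proof of Theorem 2

We use standard facts about a $(b+h)\times b$ standard Gaussian matrix $Z$. In its QR decomposition $Z=QR$, the factor $Q$ is a uniformly distributed frame independent of $R$. Also, $\mathbb E\operatorname{tr}(Z^\top Z)^{-1}$ equals $b/(h-1)$ for $h\ge2$ and is infinite for $h\in\{0,1\}$.

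The error $e$ is the least-squares coefficient of the residuals on the masked features. Write $e_{(i)}$ for its coordinates in $(k_{i-1},k_i]$ and $e_{<i}$ for the earlier ones. Suppose first that all $h_i\ge2$.

**Elimination.** We eliminate blocks in the order $i=p,\dots,1$. At stage $i$ we hold a pool of $b_i+h_i$ rows with two properties.

- Its feature matrix $[Y_i,Z_i]$ is standard Gaussian, where $Y_i$ has $k_{i-1}$ columns and $Z_i$ has $b_i$ columns.
- Its response $\varepsilon_i$ is independent of that matrix, and $\mathbb E\|\varepsilon_i\|^2=(b_i+h_i)\tau_i$.

The samples at level $p$ form the first pool. At stage $i$, write $Z_i=Q_iR_i$ and choose an orthonormal complement $Q_i^\perp$ as a function of $Q_i$. Set

$$L_i=Q_i^\top Y_i,\quad\zeta_i=Q_i^\top\varepsilon_i,\quad Y_i'=(Q_i^\perp)^\top Y_i,\quad\varepsilon_i'=(Q_i^\perp)^\top\varepsilon_i.$$

The pool's squared error splits as

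$$\|R_ie_{(i)}+L_ie_{<i}-\zeta_i\|^2+\|Y_i'e_{<i}-\varepsilon_i'\|^2.$$

The matrices $L_i$ and $Y_i'$ are standard Gaussian, independent of each other and of $(Z_i,\varepsilon_i)$. Uniformity of $Q_i$ gives $\mathbb E\|\varepsilon_i'\|^2=h_i\tau_i$. For $i>1$, join the $h_i$ rows $(Y_i',\varepsilon_i')$ to the $m_{i-1}$ samples at level $i-1$. By the definition of $\tau_{i-1}$, this new pool has both properties.

**The recursion.** After all stages, the problem is block triangular. Its minimizer satisfies

$$e_{(i)}=R_i^{-1}(\zeta_i-L_ie_{<i}).$$

The vector $e_{<i}$ is a function of $(Y_i',\varepsilon_i')$ and the samples below level $i$. Hence $L_i$ is independent of $(R_i,\zeta_i,e_{<i})$, and $R_i$ is independent of $e_{<i}$. Averaging over $L_i$ gives

$$\mathbb E\|e_{(i)}\|^2=\mathbb E\|R_i^{-1}\zeta_i\|^2+\mathbb E\|R_i^{-1}\|_F^2\,V_{i-1}.$$

Here $\mathbb E\|R_i^{-1}\|_F^2=b_i/(h_i-1)$. Also, $\zeta_i$ is independent of $R_i$, with $\mathbb E\zeta_i\zeta_i^\top=\tau_iI$. This proves Eq. (3).

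The same calculation applies when all residuals have variance one. Then every $\tau_i=1$ and $\Sigma=H_*^{-1}$, which gives Eq. (4).

**Divergence.** Suppose some surplus is at most one, and let $i\le p$ be the largest such index. Run the elimination down to stage $i$. The matrix $Z_i^\top Z_i$ is the Schur complement onto block $i$ in the principal submatrix of $H_*$ on blocks $i,\dots,p$. If $H_*$ is invertible, then $h_i\ge0$ and $\operatorname{tr}H_*^{-1}\ge\operatorname{tr}(Z_i^\top Z_i)^{-1}$. The right side has infinite mean, so $V=\infty$ by Eq. (2). ∎

### B.3 Proof of Theorem 3

Throughout this subsection, the system is $\gamma$-regular and $d$ is large. Constants $C$ depend only on $\gamma$ and may change between lines. Note that $p\le1/\gamma$.

**Lemma 2:** For any masks, let $H'$ be either $H$ or $H$ with one sample removed. Then $\mathbb E\|H'^{-1}\|^3\le Cd^{-3}$.

*Proof.* The weights are bounded below, so it suffices to treat equal weights. By Theorem 1, we may take nested masks. Removing a sample lowers each surplus by at most one.

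The elimination in B.2 gives $H'=(D+L)^\top(D+L)$. Here $D=\operatorname{diag}(R_1,\dots,R_p)$, and $L$ is strictly block lower triangular with block rows $L_i$. Since $(D^{-1}L)^p=0$,

$$\|(D+L)^{-1}\|\le\sum_{r=0}^{p-1}\|D^{-1}\|^{r+1}\|L\|^r.$$

A $(b+h)\times b$ standard Gaussian matrix with $b\ge2$ and $h\ge4$ satisfies [16, Proposition 10.4]

$$\mathbb P\Big(\|Z^\dagger\|\ge\frac{3t\sqrt{b+h}}{h+1}\Big)\le t^{-(h+1)}\qquad(t\ge1).$$

The norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $\exp(-t^2/2)$. Thus $\sqrt d\,\|D^{-1}\|$ and $\|L\|/\sqrt d$ have bounded moments of order $12p$ for large $d$. Hölder's inequality gives $\mathbb E\|(D+L)^{-1}\|^6\le Cd^{-3}$. ∎

Index the individual samples by $a$, with mask $M_a$ and weight $1/s_a$. Put $v_j=\mathbb E(H^{-1})_{jj}$ and $v(S)=\sum_{j\in S}v_j$.

**Lemma 3:** For any masks and any $T\subseteq[d]$,

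$$\Big|\,|T|-\sum_a\frac{v(M_a\cap T)}{s_a+v(M_a)}\Big|\le C.$$

*Proof.* Let $z_a=s_a^{-1/2}M_ax_a$ and $A_a=(H-z_az_a^\top)^{-1}$. The Sherman–Morrison formula gives

$$|T|=\sum_az_a^\top TH^{-1}z_a=\sum_a\frac{\alpha_a}{1+\beta_a},\qquad\alpha_a=z_a^\top TA_az_a,\quad\beta_a=z_a^\top A_az_a.$$

Fix $a$ and drop it from $\alpha_a,\beta_a$. Put $P=M_a\cap T$, $\bar\alpha=v(P)/s_a$ and $\bar\beta=v(M_a)/s_a$. The conditional mean of $\alpha$ given $A_a$ is $\operatorname{tr}(PA_a)/s_a$. We use three estimates, each combined with Lemma 2.

- The matrix $A_a-H^{-1}$ has rank one and lies between $0$ and $A_a$. Hence $|\mathbb E\alpha-\bar\alpha|\le C\,\mathbb E\|A_a\|\le C/d$.
- The conditional variance of $\alpha$ is at most $2s_a^{-2}\|A_a\|_F^2$, whose mean is at most $C/d$.
- Let $X$ have rows $z_{a'}^\top$ for $a'\ne a$. The gradient of $\operatorname{tr}(PA_a)$ in $X$ is $-2XA_aPA_a$, with squared Frobenius norm at most $4d\|A_a\|^3$. The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}(PA_a)\le C/d^2$. To justify this, apply it to $(X^\top X+tI)^{-1}$, which obeys the same gradient bound, and let $t\downarrow0$.

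Thus $|\mathbb E(\alpha-\bar\alpha)|$ and $\mathbb E(\alpha-\bar\alpha)^2$ are at most $C/d$. Taking $T=[d]$ gives the same bounds for $\beta-\bar\beta$.

Let $\rho=\bar\alpha/(1+\bar\beta)\in[0,1]$ and $\Delta=(\alpha-\bar\alpha)-\rho(\beta-\bar\beta)$. Then

$$\frac{\alpha}{1+\beta}-\rho=\frac{\Delta}{1+\bar\beta}-\frac{\Delta(\beta-\bar\beta)}{(1+\beta)(1+\bar\beta)}.$$

Since $\beta\ge0$, the Cauchy–Schwarz inequality shows that the expectation is at most $C/d$ in absolute value. Summing over at most $d/\gamma$ samples proves the lemma. ∎

**Completing the proof.** Let $\bar V=\mathbb E\operatorname{tr}H_*^{-1}$. Theorem 1 and Lemma 2 give $v([d])\le\bar V\le C$. Relabel the coordinates of $H$ so that $v_1\le\dots\le v_d$. Then $\Gamma_i=\sum_{j>k_i}v_j$ for every $i$.

Fix $i<p$ and take $T=\{k_i+1,\dots,d\}$. A mask $M$ at level $l>i$ has at least $k_l-k_i$ coordinates in $T$. Hence

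$$v(M\cap T)\ge\Gamma_i-\Gamma_l,\qquad v(M\setminus T)\le\bar V-\Gamma_i.$$

Each sample with this mask therefore contributes at least $f_l(\Gamma_i,\Gamma_l)$ to the sum in Lemma 3, where

$$f_l(x,y)=\frac{x-y}{s_l+\bar V-y}.$$

Samples at levels $l\le i$ contribute nonnegative amounts.

For $H_*$ in its original coordinates, the corresponding contributions are exactly $f_l(\Gamma_i^*,\Gamma_l^*)$ for $l>i$, and zero for $l\le i$. Applying Lemma 3 to both matrices gives

$$\sum_{l>i}m_lf_l(\Gamma_i,\Gamma_l)\le\sum_{l>i}m_lf_l(\Gamma_i^*,\Gamma_l^*)+C. \tag{6}$$

We use downward induction, starting from $\Gamma_p=\Gamma_p^*=0$. On $[0,\bar V]^2$,

$$\partial_yf_l=-\frac{s_l+\bar V-x}{(s_l+\bar V-y)^2}\in[-C,0].$$

If $\Gamma_l\le\Gamma_l^*+C/d$ for all $l>i$, then $f_l(\Gamma_i,\Gamma_l)\ge f_l(\Gamma_i,\Gamma_l^*)-C/d$. Eq. (6) yields

$$(\Gamma_i-\Gamma_i^*)\sum_{l>i}\frac{m_l}{s_l+\bar V-\Gamma_l^*}\le C.$$

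Since $m_p=b_p+h_p\ge2\gamma d$, the sum is at least $d/C$. Thus $\Gamma_i\le\Gamma_i^*+C/d$. There are at most $1/\gamma$ induction steps, so the final constant depends only on $\gamma$.

On a matched instance, Eqs. (1) and (2) give

$$\mathcal R([d])-\mathcal R(S)=v([d]\setminus S)-(1-k_i/d)\|\theta^\circ\|^2$$

whenever $|S|=k_i$. The second claim follows. ∎

### B.4 Proof of Theorem 4

Here $m_i=b$ for $i<p$ and $m_p=2b$. Hence $b_i=h_i=b$ for all $i$, and the system is $(1/p)$-regular. For any nested masks, Eqs. (2) and (4) give

$$V_{\rm nested}\ge\sigma^2\Big[\Big(1+\frac b{b-1}\Big)^p-1\Big]\ge\sigma^2(2^p-1).$$

For cyclic masks, the law of $H$ is invariant under permutations within blocks and under cyclic shifts of the blocks. So all $v_j$ have a common value $u$. Apply Lemma 3 with $T=[d]$ and subtract from the total sample count $d+b$. This gives

$$b-C\le\sum_{i=1}^p\frac{m_i}{1+ibu}\le\frac1u\Big(\sum_{i=1}^p\frac1i+\frac1p\Big),$$

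where $C$ depends only on $p$. For large $b$, therefore,

$$\mathbb E\operatorname{tr}H^{-1}=pbu\le\frac b{b-C}(p\ln p+p+1)\le p(\ln p+2).$$

Finally, Eq. (2) and $\sigma_n^2\le\sigma^2+\|\theta^\circ\|^2$ give the bound on $V_{\rm cyclic}$. ∎

## C Limitations

The risk results concern linear models with independent Gaussian features. Unequal feature variances are covered by rescaling, but correlated features are not. The masks may use perfect importance scores or an independent pretrained model, but they are not recomputed from the training data. We also omit the straight-through gradient factor and multiple local steps used in [1]. Our results therefore do not contradict the gains that FedLASE reports on deep networks.

Theorems 1 and 2 are exact in finite dimension. We do not know whether the $O(1/d)$ term in Theorem 3 can be removed, and we do not identify the best masks for a general system.
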